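# On the number of classes needed to outperform the empirical distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract** The Bernstein estimator of order $m$ of a distribution function on $[0,1]$ uses a sample of size $n$ only through its counts in $m$ classes of equal width. It nevertheless outperforms the empirical distribution function in mean integrated squared error (MISE) when $m$ is a suitable multiple of $n^{2/3}$. We ask how few such classes an arbitrary estimator needs. We answer this for the family of densities that are analytic, and bounded by a given constant $M>1$, in the ellipse with foci $0,1$ and parameter $\rho>1$. Let $\ell_n=(\log n/\log\rho)^2/\log\log n$. The least number of classes with which the empirical distribution function can be dominated throughout the family is asymptotic to $\ell_n/12$. The least number with which its MISE can be matched, up to any fixed factor larger than one, is asymptotic to $\ell_n/16$. Both thresholds are attained by a truncated and deconvolved Bernstein estimator that uses the value of $\rho$. Above the larger threshold, the deficiency of the empirical distribution function is an explicit multiple of $n/\log n$. Near any positive density interior to the family, even the ungrouped data cannot improve this multiple in the minimax sense.

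**Keywords** Bernstein polynomials · Distribution function estimation · Grouped data · Deficiency · Second-order efficiency · Runge phenomenon

## 1 Introduction

Consider i.i.d. observations $X_1,\dots,X_n$ with distribution function $F$ and density $f$ on $[0,1]$, and let $F_n$ be their empirical distribution function. The Bernstein estimator of Babu et al. (2002) is $\hat F_{m,n}=B_mF_n$, where

$$B_mH(x)=\sum_{k=0}^mH(k/m)\binom mk x^k(1-x)^{m-k}.$$

We measure the error of an estimator $\hat F$ by $\mathrm{MISE}[\hat F]=\mathbb E\int_0^1(\hat F-F)^2$, and write

$$C_1=\int_0^1F(1-F),\qquad C_2=\int_0^1f(x)\sqrt{x(1-x)/\pi}\,dx,\qquad C_3=\frac14\int_0^1[x(1-x)f'(x)]^2dx .$$

Then $n\,\mathrm{MISE}[F_n]=C_1$. For continuously differentiable $f$, Leblanc (2012) showed that

$$n\,\mathrm{MISE}[\hat F_{m,n}]=C_1-[C_2+o(1)]m^{-1/2}+[C_3+o(1)]\,nm^{-2},\tag{1}$$

where we have used the value of $C_2$ as corrected by Ouimet (2021). Two thresholds follow for nonuniform $F$. The Bernstein estimator matches $F_n$ to first order when $mn^{-1/2}\to\infty$, and it outperforms $F_n$ only when $m$ is at least of order $n^{2/3}$. Additional smoothness of $F$ lowers neither threshold.

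Now, $\hat F_{m,n}$ depends on the sample only through the counts $N_k$ in the classes $(k/m,(k+1)/m]$, $0\le k<m$. Thus (1) says that an estimator built from a frequency table can outperform one built from the raw data. This raises the question of how coarse the table can be, if the binomial weights may be replaced by any rule whatever. To our knowledge, this question has not been considered.

We answer it for densities that are analytic and bounded in an ellipse with foci $0$ and $1$ and parameter $\rho>1$. There are again two thresholds, but they now have the same order,

$$\ell_n=\frac{(\log n)^2}{(\log\rho)^2\,\log\log n}.$$

Matching $F_n$ to first order throughout the family takes $\ell_n/16$ classes, asymptotically. Outperforming it takes $\ell_n/12$, that is, one third more.

The explanation lies at the boundary. At sample size $n$, such a density is effectively a polynomial of degree $d\approx\log n/(2\log\rho)$. One might therefore expect a multiple of $\log n$ classes to suffice. However, a polynomial of degree $d$ can be almost invisible in the table and still be large inside the first and last classes. We show that this adds roughly $m^{-2}e^{d^2/m}$ to $n\,\mathrm{MISE}$ for every estimator. The two thresholds arise from comparing this cost with $1$ and with the gain from smoothing, which is of order $1/d$.

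Two lines of earlier work are close to ours. For ungrouped data on the real line, Golubev and Levit (1996) found the second-order minimax term, of order $1/(n\log n)$, for analytic distributions. Berg and Politis (2009) obtained deficiencies of order $n/\log n$ with infinite-order kernels. That order of gain is therefore not new, and we follow Golubev and Levit in using a Bayesian lower bound. Bernstein models have also been fitted to grouped data, for instance by Guan (2017).

In approximation theory, the growth of polynomials between equispaced nodes was studied by Coppersmith and Rivlin (1992) and Rakhmanov (2007). Platte et al. (2011) deduced that stable recovery of analytic functions from $m$ such nodes is at best root-exponential in $m$; see also Adcock et al. (2019). Demanet and Townsend (2019) analysed noisy least squares fits of degree at most a multiple of $\sqrt m$. These results point to $(\log n)^2$ classes. The statistical thresholds are smaller by a factor of order $\log\log n$, because a large error confined to a few classes can be tolerated. Locating them requires the exact exponent of the boundary growth.

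In Sect. 2, we construct the estimator and describe its boundary behaviour. In Sect. 3, we expand its MISE. In Sect. 4, we give a lower bound valid for all estimators. In Sect. 5, we obtain the two thresholds and the deficiency of $F_n$, and Sect. 6 contains an example. The proofs are collected in the Appendix.

## 2 Some basic results

Fix $\rho>1$ and $M>1$, and let

$$E_\rho=\{z\in\mathbb C:\ |z|+|1-z|<(\rho+\rho^{-1})/2\}.$$

We denote by $\mathcal F$ the family of distribution functions on $[0,1]$ whose density extends analytically to $E_\rho$ with $|f|\le M$ there. Since $f\le M$, both $C_1$ and $C_2$ are bounded away from zero on $\mathcal F$. Throughout, $m$ depends on $n$, and $c$ denotes a positive constant that may change from line to line.

Let $x_i=i/m$ and $(t)_r=t(t-1)\cdots(t-r+1)$. For functions on $\{0,\dots,m-1\}$, let $\langle u,v\rangle=m^{-1}\sum_ku(k)v(k)$, with norm $\|\cdot\|$. The discrete Chebyshev polynomials

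$$q_j(k)=h_j^{-1/2}\sum_{r=0}^j(-1)^r\binom jr\binom{j+r}r\frac{(k)_r}{(m-1)_r},\qquad h_j=\frac1{2j+1}\prod_{i=1}^j\frac{m+i}{m-i},$$

for $0\le j<m$, form an orthonormal basis. Their partial sums are interpolated by the polynomials

$$\Psi_j(x)=h_j^{-1/2}\sum_{r=0}^j(-1)^r\binom jr\binom{j+r}r\frac{(mx)_{r+1}}{(r+1)(m)_{r+1}},\tag{2}$$

in the sense that $\Psi_j(x_i)=m^{-1}\sum_{k<i}q_j(k)$. In particular, $\Psi_0(x)=x$, and $\Psi_j(0)=\Psi_j(1)=0$ for $j\ge1$. For $d<m$, we define

$$\tilde F_{m,n}(x)=\sum_{j=0}^d\hat c_j\Psi_j(x),\qquad \hat c_j=\frac1n\sum_{k=0}^{m-1}N_kq_j(k).\tag{3}$$

This is the polynomial of degree at most $d+1$, vanishing at $0$, whose increments fit the class frequencies by least squares. It is also a simple modification of the Bernstein estimator.

**Lemma 1** *Let $L_j$ be the Legendre polynomial on $[0,1]$ with $L_j(0)=1$, and let $g_j(x)=\int_0^xL_j$. Then $B_m\Psi_j=h_j^{-1/2}g_j$ and, with probability one,*

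$$\hat F_{m,n}=\sum_{j=0}^{m-1}\hat c_jh_j^{-1/2}g_j .$$

Hence $\tilde F_{m,n}$ is obtained by truncating the Legendre series of the Bernstein density estimator at degree $d$, integrating, and inverting $B_m$. The identity behind Lemma 1 is classical (see Farouki 2000), as is the idea of inverting $B_m$ on polynomials (Sablonnière 1992). We call (3) the *deconvolved Bernstein estimator*. It need not be monotone, but projecting it in $L^2$ onto the distribution functions can only reduce its error.

The variance of (3) is governed by $D(x)=\sum_{j=1}^d\Psi_j^2(x)$. We study this function when

$$d\to\infty\qquad\text{and}\qquad\mu=d^2/m=O(\log d).\tag{4}$$

Note that (4) implies $d/m\to0$ and $d^3/m^2\to0$.

**Lemma 2** *Under (4), the following hold for all large $d$.*

(i) *$D(1-x)=D(x)$ and $D(x_i)\le x_i$. Also, $|\Psi_j|$ and $|\Psi_j'|$ are at most $d^{O(1)}$ on $[0,1]$, uniformly in $j\le d$.*

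(ii) *Uniformly in $0\le t\le\sqrt m$, we have $D(t/m)=O\big((1+t)^3\mu\,m^{-1}e^{\mu}\log^2m\big)$.*

(iii) *If $\mu\ge2$ and $1/4\le t\le1/2$, then $D(t/m)\ge c\,m^{-1}e^\mu(1+\mu)^{-5}$.*

Thus $D$ is at most $1/m$ at both ends of the first class, but it is larger by a factor of about $e^\mu$ inside that class.

## 3 MISE of the deconvolved estimator

From now on, the estimator (3) is used with

$$d=\left\lceil\frac{\log n+\sqrt{\log n}}{2\log\rho}\right\rceil .\tag{5}$$

This choice depends on $\rho$, but not on $M$. We also set

$$\lambda=\frac{(\log n)^2}{4m(\log\rho)^2},\qquad\gamma=\frac{2\log\rho}{\sqrt\pi}.$$

**Theorem 1** *Assume that $\liminf m/\ell_n>0$. For every $\eta>0$, uniformly over $F\in\mathcal F$,*

$$n\,\mathrm{MISE}[\tilde F_{m,n}]=C_1-\frac{\gamma C_2+o(1)}{\log n}+O\big(m^{-2+\eta}e^{\lambda}\big).$$

The gain from smoothing involves the same functional $C_2$ as in (1). The last term is the cost of grouping. We next show that it is not caused by our choice of estimator.

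## 4 A lower bound for all estimators

Call $F_0\in\mathcal F$ *interior* if its density $f_0$ is positive on $[0,1]$ and $\sup_{E_\rho}|f_0|<M$. The uniform distribution is an example. For $\delta>0$, let $\mathcal U$ be the set of $F\in\mathcal F$ with $\sup_{E_\rho}|f-f_0|\le\delta$. For an estimator $\hat F$, define

$$r_n(\hat F)=\sup_{F\in\mathcal U}\left\{n\,\mathrm{MISE}[\hat F]-C_1+\frac{\gamma C_2}{\log n}\right\},$$

where the MISE, $C_1$ and $C_2$ are all evaluated at $F$.

**Theorem 2** *Fix an interior $F_0$ and $\delta>0$.*

(i) *If $\liminf m/\ell_n>0$, then every estimator based on $N_0,\dots,N_{m-1}$ satisfies*

$$r_n(\hat F)\ge c\,m^{-2}e^\lambda(1+\lambda)^{-5}-o(1/\log n).$$

(ii) *Every estimator based on $X_1,\dots,X_n$ satisfies $r_n(\hat F)\ge-o(1/\log n)$.*

*The constant $c$ and the error terms do not depend on the estimator.*

Some uniformity in $F$ is unavoidable in such a bound, since a constant estimator has zero error at one distribution.

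## 5 Deficiency of the empirical distribution function

We now compare the best use of the table with $F_n$. Let

$$R_n(m)=\inf_{\hat F}\ \sup_{F\in\mathcal F}\ n\big(\mathrm{MISE}[\hat F]-\mathrm{MISE}[F_n]\big),$$

where the infimum is over all estimators based on $N_0,\dots,N_{m-1}$. Following Hodges and Lehmann (1970) and Leblanc (2012), let $i_G(n)$ be the smallest $k$ with $\mathrm{MISE}[F_k]\le\mathrm{MISE}[\tilde F_{m,n}]$. The global deficiency of $F_n$ is $i_G(n)-n$.

**Theorem 3**

(i) *If $m/\ell_n\to\theta\in(0,1/12)$, then $R_n(m)>0$ for large $n$, and*

$$R_n(m)=(\log n)^{1/(4\theta)-4+o(1)}.$$

*In particular, $R_n(m)\to\infty$ if $\theta<1/16$, and $R_n(m)\to0$ if $\theta>1/16$.*

(ii) *If $\liminf m/\ell_n>1/12$, then, uniformly over $F\in\mathcal F$,*

$$n\,\mathrm{MISE}[\tilde F_{m,n}]=C_1-\frac{\gamma C_2+o(1)}{\log n}\qquad\text{and}\qquad i_G(n)-n=\frac n{\log n}\left[\frac{\gamma C_2}{C_1}+o(1)\right].$$

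By Theorem 2(ii), the expansion in (ii) cannot be improved uniformly near an interior distribution, even with the ungrouped data. Above the threshold $\ell_n/12$, grouping therefore costs nothing to second order. At a fixed proportion below it, every estimator based on the table is worse than $F_n$ somewhere in $\mathcal F$.

For $\kappa\ge1$, let $m_\kappa(n)$ be the least $m$ for which some estimator based on $m$ classes of equal width satisfies

$$\mathrm{MISE}[\hat F]\le\kappa\,\mathrm{MISE}[F_n]\qquad\text{for all }F\in\mathcal F .$$

The question of Sect. 1 then has the following answer.

**Corollary 1** *As $n\to\infty$,*

$$m_1(n)\sim\frac{(\log n)^2}{12(\log\rho)^2\log\log n},\qquad m_\kappa(n)\sim\frac{(\log n)^2}{16(\log\rho)^2\log\log n}\quad\text{for every fixed }\kappa>1 .$$

The ratio $m_1(n)/m_\kappa(n)$ thus tends to $4/3$, whatever the values of $\rho$, $M$ and $\kappa>1$.

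## 6 Example

Three of the four distributions in the simulations of Leblanc (2012) have entire densities, namely the Beta(2,1), the Beta(10,10) and the truncated normal. For any $\rho$, they belong to $\mathcal F$ once $M$ is large enough.

For the Beta(2,1) distribution, $C_1=2/15$, $C_2=\sqrt\pi/8$ and $C_3=1/30$. By (1), the best Bernstein estimator asymptotically uses $0.71\,n^{2/3}$ classes and saves $1.48\,n^{2/3}$ observations. By Theorem 3, for any fixed $\rho$ and $\theta>1/12$, the deconvolved estimator with $\theta\ell_n$ classes asymptotically saves

$$\frac{15\log\rho}{8}\cdot\frac n{\log n}$$

observations. Since $\ell_n$ involves $\log\log n$, these formulas should not be read as a rule for choosing $m$ in small samples.

## 7 Conclusion

For analytic densities, the orders $n^{1/2}$ and $n^{2/3}$ in the theory of Bernstein estimators come from the binomial weights, and not from the grouping of the data. What the grouping requires is $\ell_n/16$ classes for first-order efficiency and $\ell_n/12$ classes for domination of $F_n$. Both requirements are set by a few classes at the ends of the interval.

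Our results concern classes of equal width and a known value of $\rho$. We have not determined what happens within the critical windows $m\sim\ell_n/16$ and $m\sim\ell_n/12$.

## Appendix

We use four standard facts.

**(P1)** For $F\in\mathcal F$ and $r\ge0$, there is a polynomial $p_r$ of degree at most $r$ with $|f-p_r|\le2M\rho^{-r}/(\rho-1)$ on $[0,1]$ (Trefethen 2013, Theorem 8.2).

**(P2)** Let $P$ have degree at most $s$, with $|P|\le1$ on $[0,1]$. Then $|P'|\le2s^2$ on $[0,1]$ (Markov's inequality), and $|P^{(r)}(x)|\le c_rs^r[x(1-x)]^{-r/2}$ (Ditzian and Totik 1987, Sect. 8.4). Also, $|P(z)|\le|\zeta|^s$ whenever $1-2z=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$ (Bernstein's inequality).

**(P3)** There are absolute constants $a,b$ such that, if $P$ has degree $s\le m/2$ and $|P(x_i)|\le1$ for $0\le i\le m$, then $|P|\le a\exp(bs^2/m)$ on $[0,1]$ (Coppersmith and Rivlin 1992).

**(P4)** The $q_j$ are Hahn polynomials with parameters $(0,0)$ (Koekoek et al. 2010, Sect. 9.5). They satisfy $q_j(m-1-k)=(-1)^jq_j(k)$ and

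$$(k+1)(m-k-1)[q_j(k+1)-q_j(k)]-k(m-k)[q_j(k)-q_j(k-1)]=-j(j+1)q_j(k).\tag{6}$$

Multiplication by $1-(2k+1)/m$ is tridiagonal in the basis $(q_j)$, with zero diagonal and off-diagonal entries $a_j>0$ given by

$$a_j^2=\frac{j^2}{4j^2-1}\Big(1-\frac{j^2}{m^2}\Big).$$

The orthonormal polynomials for the weights $m^{-1}x_i(1-x_i)$, $0<i<m$, are Hahn polynomials with parameters $(1,1)$. If their leading coefficients in the variable $1-2x$ are positive, then multiplication by $1-2x$ has the same form in this basis, with entries $b_j>0$ given by

$$b_j^2=\frac{j(j+2)}{(2j+1)(2j+3)}\Big(1-\frac{(j+1)^2}{m^2}\Big).$$

*Proof of Lemma 1* The factorial moments of the binomial distribution show that $B_m$ maps $(mx)_r/(m)_r$ to $x^r$. Since $L_j(x)=\sum_r(-1)^r\binom jr\binom{j+r}rx^r$, the first claim follows from (2). The function $k\mapsto mN_k/n$ has coefficients $\hat c_j$ in the basis $(q_j)$. Hence $F_n(x_i)=\sum_{j<m}\hat c_j\Psi_j(x_i)$, and applying $B_m$ gives the second claim. □

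*Proof of Lemma 2* Let $1_i$ be the indicator of $\{0,\dots,i-1\}$, so that $\Psi_j(x_i)=\langle1_i,q_j\rangle$. Bessel's inequality gives $D(x_i)\le x_i$. The bounds on $\Psi_j$ and $\Psi_j'$ then follow from (P3), (P2) and (4). For $j\ge1$, the symmetry of $q_j$ gives $\Psi_j(1-x)=(-1)^{j+1}\Psi_j(x)$ on the grid, and hence everywhere. This proves (i).

Next, put $\mu_j=j^2/m$ and $G_j(t)=h_j^{1/2}\Psi_j(t/m)$. By (4), uniformly in $j\le d$,

$$h_j=[1+o(1)]\,e^{\mu_j}/(2j+1).\tag{7}$$

For $0\le t\le1$, all the terms in (2) have the same sign:

$$G_j(t)=\sum_{r=0}^j\frac{(j+r)!}{(j-r)!\,r!^2}\cdot\frac{t(1-t)(2-t)\cdots(r-t)}{(r+1)(m)_{r+1}}.\tag{8}$$

To prove (iii), let $1/4\le t\le1/2$ and $d-m/d\le j\le d$. Then $j\ge d/2$ and $\mu-2\le\mu_j\le\mu$. Keep only the term $r=\lfloor\mu_j\rfloor$ in (8). Since $(1-t)\cdots(r-t)\ge r!/(2r+2)$ and $r^2/j\to0$, Stirling's formula gives

$$G_j(t)\ge\frac{\mu_j^r(1-r/j)^{2r}}{8m(r+1)^2\,r!}\ge\frac{c\,e^{\mu_j}}{m(1+\mu_j)^{5/2}}.$$

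By (7), $\Psi_j^2(t/m)\ge c\,d\,m^{-2}e^\mu(1+\mu)^{-5}$. There are at least $m/d$ such values of $j$, and (iii) follows.

For (ii), it suffices by (7) to show that

$$|G_j(t)|=O\big((1+t)^{3/2}m^{-1}e^{\mu_j}\log m\big),\qquad0\le t\le\sqrt m,\quad j\le d.\tag{9}$$

If $t\le1$, the inequality $(j+i)(j+1-i)\le j(j+1)$ bounds the $r$th term of (8) by $m^{-1}[j(j+1)/(m-j)]^r/r!$. The sum is then $O(e^{\mu_j}/m)$, as required.

Suppose that $t\ge1$, and write $\binom mt=m!/[\Gamma(t+1)\Gamma(m-t+1)]$. For integers $0\le r\le m$, Cauchy's beta integral states that

$$\frac1{2\pi}\int_{-\pi}^{\pi}(1+e^{i\phi})^{m-r}e^{i(r-t)\phi}\,d\phi=\frac{(m-r)!}{\Gamma(t-r+1)\Gamma(m-t+1)}=\binom mt\frac{(t)_r}{(m)_r}.$$

By linearity,

$$\binom mtG_j(t)=\frac1{2\pi i}\int P(w)\,w^{-t-1}dw,\qquad P(w)=(1+w)^mg_j\Big(\frac w{1+w}\Big).\tag{10}$$

Here $P$ is a polynomial, the plane is cut along the negative axis, and the integral runs around the unit circle from $-1$ to $-1$.

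Write $w=-v^2$ with $\operatorname{Re}v\ge0$. The point $z=w/(1+w)$ corresponds in (P2) to $\zeta=(1+v)/(1-v)$. Since $|L_j|\le1$ on $[0,1]$ and ellipses are convex, we have $|g_j(z)|\le|z|\,|\zeta|^j$. With $N=m-1$, this gives

$$|P(w)|\le|w|\,|1+v|^{N+j}\,|1-v|^{N-j}.$$

Let $\alpha=j/N$ and $\Lambda=(1+\alpha)^{(N+j)/2}(1-\alpha)^{(N-j)/2}$. By (4), $\Lambda^2=[1+o(1)]e^{\mu_j}$. We apply the weighted arithmetic–geometric mean inequality twice. From $|1+v|^2+|1-v|^2=2(1+|w|)$, we get

$$|P(w)|\le|w|\,\Lambda\,(1+|w|)^N\qquad\text{for all }w.$$

From $(1+v)+(1-v)=2$, we get

$$|P(w)|\le|w|\,\Lambda^2\qquad\text{for }-1\le w\le0.$$

Now deform the contour in (10) into the circle of radius $R=t/m$, together with both sides of the segment $[-1,-R]$. Since $\int_R^1s^{-t}ds\le R^{1-t}\log m$, we obtain

$$\binom mt|G_j(t)|\le R^{1-t}\big(\Lambda e^t+\Lambda^2\log m\big).$$

Finally, $\binom mt\ge(m-t)^t/\Gamma(t+1)$, so that $R^{-t}/\binom mt=O(\sqrt t\,e^{-t})$ for $1\le t\le\sqrt m$. This proves (9). □

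The next two lemmas separate an integrated variance into a grid part and a boundary part. For a sequence $(H_i)$, we write $\mathrm{Av}\,H_i=m^{-1}\sum_{i=1}^{m-1}H_i$.

**Lemma 3** *Assume (4), and fix $\eta\in(0,1/4)$. Let $V$ be a polynomial of degree at most $2d+2$ with $0\le V\le MD$ on $[0,1]$. Then, uniformly in $V$,*

$$\int_0^1V=\mathrm{Av}\,V(x_i)+Z+o(1/d),\qquad\text{where}\quad\int_0^{1/m}V\le Z=O\big(m^{-2+5\eta}e^\mu\big).$$

*Proof* Let $T=m^\eta$. Choose a smooth function $\chi$ with values in $[0,1]$ that vanishes within distance $T/m$ of the endpoints, equals one beyond distance $2T/m$, and satisfies $\chi^{(s)}=O((m/T)^s)$ for each $s$.

By Lemma 2(i), $V\le d^{O(1)}$. For fixed $r$, the Euler–Maclaurin formula and (P2) give

$$\Big|\int_0^1\chi V-\mathrm{Av}\,(\chi V)(x_i)\Big|=O\big(m^{-r}\sup|(\chi V)^{(r)}|\big)=O\Big(d^{O(1)}\big(T^{-1}+\sqrt{\mu/T}\,\big)^r\Big),$$

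where the power of $d$ does not depend on $r$. Since $d\le m$ and $\mu=O(\log m)$, this is $O(m^{-2})$ for a sufficiently large fixed $r$.

By Lemma 2(i), we also have $\mathrm{Av}\,((1-\chi)V)(x_i)=O(T^2/m^2)=o(1/d)$. It remains to take $Z=\int_0^1(1-\chi)V$. The lower bound on $Z$ is immediate, and Lemma 2(ii) gives $Z=O(T^4\mu\,m^{-2}e^\mu\log^2m)$. □

For a function $p$ on $[0,1]$, let $\bar p(k)$ be its average over the $k$th class. If $p$ is a polynomial, then $\bar p$ is a polynomial in $k$ of no larger degree. Let $k(X)$ be the class containing $X$, and let $\Psi=(\Psi_1,\dots,\Psi_d)^\top$. Define

$$V_+(x)=\mathbb V\mathrm{ar}\Big[\sum_{j=1}^dq_j(k(X_1))\Psi_j(x)\Big],\qquad V_-(x)=\Psi(x)^\top J^{-1}\Psi(x),\qquad J=\big(\langle q_j,q_l/\bar f\rangle\big)_{1\le j,l\le d},$$

where $V_-$ is defined only for positive $f$. Both are polynomials of degree at most $2d+2$. By orthonormality,

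$$0\le V_+\le MD,\qquad(\min f)\,D\le V_-\le MD.\tag{11}$$

**Lemma 4** *Assume (4). Uniformly over $F\in\mathcal F$,*

$$\mathrm{Av}\,V_+(x_i)=C_1-[\pi^{-1/2}C_2+o(1)]/d.$$

*For each fixed $F\in\mathcal F$ whose density is positive on $[0,1]$,*

$$\mathrm{Av}\,V_-(x_i)\ge C_1-[\pi^{-1/2}C_2+o(1)]/d.$$

*Proof* We first compute $S_{jl}=\mathrm{Av}\,\Psi_j(x_i)\Psi_l(x_i)$ for $1\le j,l<m$. Summing (6) over $k<i$ gives

$$i(m-i)[q_j(i)-q_j(i-1)]=-j(j+1)\,m\,\Psi_j(x_i).$$

Summation by parts then yields

$$\mathrm{Av}\,\frac{\Psi_j(x_i)\Psi_l(x_i)}{x_i(1-x_i)}=\frac{\langle q_j,q_l\rangle}{j(j+1)}.$$

Hence the polynomials $\sqrt{j(j+1)}\,\Psi_j(x)/[x(1-x)]$, of degree $j-1$, are the second family in (P4). It follows that

$$S_{jl}=W_{jl}\,[j(j+1)l(l+1)]^{-1/2},$$

where $W$ is the matrix of multiplication by $x(1-x)=[1-(1-2x)^2]/4$ in that basis. In particular,

$$S_{jj}\le\frac1{4j(j+1)},\tag{12}$$

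and $S_{jl}=0$ unless $|j-l|\in\{0,2\}$. When $j\to\infty$ and $j/m\to0$, we have $b_j\to1/2$, so that

$$j^2S_{jj}\to1/8,\qquad j^2S_{j,j+2}\to-1/16.\tag{13}$$

Let $\Pi$ be the orthogonal projection onto the span of $q_0,\dots,q_d$, and let $e_i=1_i-\Pi1_i$. By (12), $\mathrm{Av}\,\|e_i\|^2\le1/(4d)$. We claim that, uniformly over $\mathcal F$,

$$d\,\mathrm{Av}\,\langle e_i,\bar fe_i\rangle\to\frac1\pi\int_0^1f(x)\sqrt{x(1-x)}\,dx=\pi^{-1/2}C_2.\tag{14}$$

Both sides are bounded linear functionals of $f$ in the supremum norm, uniformly in $d$ and $m$. By (P1), it is therefore enough to treat a fixed polynomial $p$ in place of $f$. We may also replace $\bar p$ by the values of $p$ at the class midpoints.

Let $(p_{jl})$ be the matrix of multiplication by these values in the basis $(q_j)$. The left side of (14) becomes $d\sum_{j,l>d}p_{jl}S_{jl}$. By (12), the indices $j>Ad$ contribute $O(1/A)$ for any fixed $A>1$. For $d<j\le Ad$, the relevant entries $a_i$ in (P4) tend uniformly to $1/2$. Hence, for $s=0,2$,

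$$p_{j,j+s}\to\frac1\pi\int_0^\pi p\Big(\frac{1-\cos\phi}2\Big)\cos(s\phi)\,d\phi .$$

Using (13) and letting $A\to\infty$, we obtain the limit

$$\frac1\pi\int_0^\pi p\Big(\frac{1-\cos\phi}2\Big)\frac{1-\cos2\phi}8\,d\phi=\frac1\pi\int_0^1p(x)\sqrt{x(1-x)}\,dx .$$

This proves (14).

Next, let $u_i=1_i-F(x_i)$ and $\Gamma_i=\bar f\,\Pi u_i-\Pi(\bar fu_i)$. Take $r=\lceil\sqrt d\,\rceil$ in (P1). The commutator of $\Pi$ with multiplication by $\bar p_r$ has bounded norm, and it annihilates $q_j$ unless $d-r<j\le d+r$. Therefore, by (12),

$$\mathrm{Av}\,\|\Gamma_i\|^2=O(r/d^2+\rho^{-2r})=O(d^{-3/2}),\qquad\mathrm{Av}\,|\langle e_i,\Gamma_i\rangle|=O(d^{-5/4}).\tag{15}$$

Write $\sigma_i^2=\langle u_i,\bar fu_i\rangle=F(x_i)[1-F(x_i)]$, so that $\mathrm{Av}\,\sigma_i^2=C_1+O(1/m)$. We have

$$V_+(x_i)=\langle\Pi u_i,\bar f\,\Pi u_i\rangle-\langle\bar f,\Pi u_i\rangle^2 .$$

Since $\langle\bar f,u_i\rangle=0$, (P1) gives $\langle\bar f,\Pi u_i\rangle=-\langle\bar f-\Pi\bar f,e_i\rangle=O(\rho^{-d})$. Now $u_i=\Pi u_i+e_i$, and $e_i$ is orthogonal to the range of $\Pi$. Consequently,

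$$V_+(x_i)=\sigma_i^2-\langle e_i,\bar fe_i\rangle-2\langle e_i,\Gamma_i\rangle+O(\rho^{-2d}).$$

The first assertion follows from (14) and (15).

For the second, note that $V_-(x_i)$ is the maximum, over $p$ in the span of $q_1,\dots,q_d$, of

$$2\langle u_i,p\rangle-\langle p,p/\bar f\rangle=\sigma_i^2-\big\langle\bar fu_i-p,\ (\bar fu_i-p)/\bar f\big\rangle .$$

The choice $p=\Pi(\bar fu_i)$ is allowed, because $\langle\bar f,u_i\rangle=0$. It gives $\bar fu_i-p=\bar fe_i+\Gamma_i$, and hence

$$V_-(x_i)\ge\sigma_i^2-\langle e_i,\bar fe_i\rangle-2\langle e_i,\Gamma_i\rangle-\|\Gamma_i\|^2/\min f .$$

Another application of (14) and (15) completes the proof. □

*Proof of Theorem 1* The assumption on $m$ gives $\lambda=O(\log\log n)$. Thus (4) holds for the degree (5), and $\mu=\lambda+o(1)$.

Let $p=p_d$ be given by (P1). The polynomials $\sum_{j\le d}\langle\bar p,q_j\rangle\Psi_j(x)$ and $\int_0^xp$ agree on the grid, and hence everywhere. Since $\mathbb E[\hat c_j]=\langle\bar f,q_j\rangle$, Lemma 2(i) gives

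$$\mathbb E[\tilde F_{m,n}(x)]-F(x)=\sum_{j=0}^d\langle\bar f-\bar p,q_j\rangle\Psi_j(x)-\int_0^x(f-p)=O\big(d^{O(1)}\rho^{-d}\big).$$

So $n$ times the integrated squared bias is at most $d^{O(1)}e^{-\sqrt{\log n}}=o(1/\log n)$.

On the other hand, $n\,\mathbb V\mathrm{ar}[\tilde F_{m,n}(x)]=V_+(x)$. The result follows from (11) and Lemmas 3 and 4, because $\pi^{-1/2}/d\sim\gamma/\log n$ and $\eta$ in Lemma 3 can be taken arbitrarily small. □

*Proof of Theorem 2* In this proof only, we take

$$d=\left\lfloor\frac{\log n-\sqrt{\log n}}{2\log\rho}\right\rfloor,\qquad\tau=n^{-1/2}\exp\big(\tfrac14\sqrt{\log n}\big).$$

Again (4) holds and $\mu=\lambda+o(1)$. For $\beta\in[-\tau,\tau]^d$, let $F_\beta=F_0+\beta^\top\Psi$, with derivative $f_\beta$. By Lemma 2(i) and (P2),

$$\sup_{[0,1]}|f_\beta-f_0|\le d^{O(1)}\tau,\qquad\sup_{E_\rho}|f_\beta-f_0|\le d^{O(1)}\tau\rho^d\le d^{O(1)}\exp\big(-\tfrac14\sqrt{\log n}\big).$$

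Both bounds tend to zero, and $F_\beta(1)=1$. Hence $F_\beta\in\mathcal U$ for all such $\beta$ when $n$ is large. Moreover, $C_1$ and $C_2$ vary by $o(1/\log n)$ over this family.

Give the $\beta_j$ independent priors with density $\tau^{-1}\cos^2(\pi\beta_j/2\tau)$. The prior information matrix is $I_0=\pi^2\tau^{-2}\mathrm{Id}$. The class probabilities are $m^{-1}[\bar f_0(k)+\sum_j\beta_jq_j(k)]$, so the Fisher information of the counts is

$$I(\beta)=n\big(\langle q_j,q_l/\bar f_\beta\rangle\big)_{j,l}.$$

Let $J$ and $V_-$ be evaluated at $F_0$. Since $J\ge\mathrm{Id}/M$, we have

$$\mathbb E[I(\beta)]+I_0\le n(1+\varepsilon_n)J,\qquad\varepsilon_n=O\big(e^{-\frac12\sqrt{\log n}}\big)=o(1/\log n).$$

The van Trees inequality (Gill and Levit 1995) states that every estimator of $a^\top\beta$ has Bayes mean squared error at least $a^\top(\mathbb E[I(\beta)]+I_0)^{-1}a$. Apply it with $a=\Psi(x)$ and integrate over $x$. The prior average of $n\,\mathrm{MISE}[\hat F]$ is then at least $(1+\varepsilon_n)^{-1}\int_0^1V_-$.

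By (11) and Lemmas 3 and 4,

$$\int_0^1V_-\ge C_1-\frac{\gamma C_2+o(1)}{\log n}+(\min f_0)\int_0^{1/m}D .$$

If $\mu\ge2$, Lemma 2(iii) bounds the last term below by $c\,m^{-2}e^\lambda(1+\lambda)^{-5}$. If $\mu<2$, this expression is itself $o(1/\log n)$. In both cases, (i) follows.

For (ii), we may assume that $\hat F$ takes values in $[0,1]$. Let $m=n^3$. Given the counts, draw $N_k$ independent uniform points in the $k$th class, and list all $n$ points in random order. This artificial sample is i.i.d., with density equal to $\bar f(k)$ on the $k$th class.

Since $f'$ is uniformly bounded over $\mathcal F$, the laws of the artificial and original samples are at total variation distance $O(n/m)=O(n^{-2})$. Applying $\hat F$ to the artificial sample therefore changes $n\,\mathrm{MISE}$ by $O(1/n)$. Averaging over the added randomness gives an estimator based on the counts, and does not increase the MISE. Part (i) now implies (ii). □

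*Proof of Theorem 3* If $m/\ell_n\to\theta\in(0,\infty)$, then

$$m=(\log n)^{2+o(1)},\qquad e^\lambda=(\log n)^{1/(4\theta)+o(1)},\qquad1+\lambda=(\log n)^{o(1)}.\tag{16}$$

For $\theta<1/12$, the exponent $1/(4\theta)-4$ exceeds $-1$, so the terms of order $1/\log n$ are negligible. Theorem 1, with $\eta$ arbitrarily small, gives the upper bound in (i). Theorem 2(i), with $F_0$ uniform, gives the lower bound.

For (ii), note that $m^{-2+\eta}e^\lambda$ decreases in $m$ when $\eta<2$. By (16), it is $o(1/\log n)$ for small enough $\eta$ whenever $\liminf m/\ell_n>1/12$. Theorem 1 then gives the expansion of the MISE. The deficiency follows from $i_G(n)=\lceil C_1/\mathrm{MISE}[\tilde F_{m,n}]\rceil$ and $\inf_{\mathcal F}C_1>0$. □

*Proof of Corollary 1* Recall that $C_1$ and $C_2$ are bounded away from zero on $\mathcal F$. Theorem 3(ii) therefore gives $\limsup m_1(n)/\ell_n\le1/12$. Likewise, Theorem 1 and (16) give $\limsup m_\kappa(n)/\ell_n\le1/16$ for $\kappa>1$.

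Conversely, suppose that $m_\kappa(n)/\ell_n$ converges along a subsequence to a value $\theta$ below the claimed limit. Let $m=m_\kappa(n)$. If $\theta=0$, replace $m$ by an integer multiple of it for which $m/\ell_n\to1/20$. This is permitted because the finer table determines the coarser one.

By the definition of $m_\kappa(n)$ and the bound $C_1\le1/4$, we have $R_n(m)\le(\kappa-1)/4$ along the subsequence. This contradicts Theorem 3(i), by which $R_n(m)$ is eventually positive in the case $\kappa=1$ and tends to infinity in the case $\kappa>1$. □
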